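# Nonparametric spectral estimation at the locally optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the autocovariances of a stationary series satisfy $\sum|s|^r|R(s)|<\infty$, the trapezoidal lag-window estimator of Politis and Romano has mean squared error $O(N^{-2r/(2r+1)})$. This is the minimax order where the spectral density is bounded away from zero, but not where it is small.

We consider linear processes with independent innovations and bounded fourth moments, and take the integer $r$ as known. We construct one estimator whose mean squared error is at most a constant times the square of a local modulus of continuity, with no logarithmic factor. The bound holds for every sample size, every frequency and every spectrum in the smoothness class. For Gaussian series, no estimator improves its order uniformly over the spectra of the class that lie below the true spectrum blurred to resolution $1/N$. The bound never exceeds the order $N^{-2r/(2r+1)}$, and it is of order $N^{-2\nu}$ at a zero of order $\nu\le r$. We also find the minimax rate as a function of the spectral level; for $r\ge3$ it has two regimes above the resolution limit.

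**Keywords.** Data tapers, flat-top lag-windows, local minimax risk, mean squared error, over-differencing, spectral zeros, weighted least squares.

## 1. Introduction

Let $X_1,\ldots,X_N$ be a record from a mean zero series with autocovariance $R(s)$ and spectral density $f(w)=(2\pi)^{-1}\sum_sR(s)e^{-isw}$. Assume that, for some positive integer $r$,

$$\sum_s|s|^r|R(s)|<\infty. \tag{1}$$

Theorem 1 of Politis and Romano (1994; see also 1995) shows that under (1) a trapezoidal lag-window of length $M$ has bias $o(M^{-r})$, provided $M\to\infty$ and $M^r/N\to0$. For linear processes with four moments the variance is $O(M/N)$, so a suitable $M$ gives a mean squared error (MSE) of order $N^{-2r/(2r+1)}$. In the worst case this exponent cannot be improved (Samarov (1977)). Later work has nearly attained it with an empirical choice of $M$ (Politis (2003, 2011)).

The worst case, however, is a spectrum that is not small at $w$. Small spectral values are produced by differencing, seasonal adjustment and filtering, and there the lag-window estimator can be far from optimal. For example, let $X_t=Z_t-Z_{t-1}$ with i.i.d. standard $Z_t$, so that $f(0)=0$. Apply to the usual sample autocovariances any nonrandom lag-window that equals one at lags $0,\pm1$. The resulting estimate of $f(0)$ has expectation $1/(\pi N)$. Its MSE, and that of its positive part, is therefore at least $(\pi N)^{-2}$. The estimator proposed below, with $r\ge2$, achieves $O(N^{-4})$ without being told that $f(0)$ is small.

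Zeros of the spectrum have been studied by Lee (2010), McElroy and Politis (2013), and Paparoditis and Politis (2016). These authors obtain limit laws and faster rates for particular estimators at a fixed spectrum. Minimax rates that depend on the value being estimated were found by Patschkowski and Rohde (2016) for probability densities of smoothness at most two.

The closest earlier result is that of Ray and Schmidt-Hieber (2016), who observe $\log f$ in Gaussian white noise. They obtain the error rate $\min\{f(w),(f(w)^2/N)^{r/(2r+1)}\}$ up to subpolynomial factors. For $r>2$ they need a flatness condition, which excludes an ordinary double zero. Their model does not settle the time series problem, since the known equivalence of the two requires Gaussian data and a spectrum bounded away from zero (Golubev, Nussbaum and Zhou (2010)).

In this paper the local rate is determined in the time series model itself, under (1) and with no flatness condition. The upper bound needs only a linear process with four moments, which is the first sufficient condition offered by Politis and Romano for their variance formula. Thus the estimator has to cope both with leakage from distant frequencies and with heavy-tailed innovations.

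Section 2.1 defines the local rate and Section 2.2 the estimator. The upper and lower bounds are stated in Section 2.3, and they are evaluated for small spectral values and for zeros in Sections 2.4 and 2.5. Section 3 contains comments and limitations. The proofs are collected in the Appendix.

## 2. Estimation at the local rate

**2.1. The notion of a local rate.** Throughout, $N\ge3$ and $w\in[0,\pi]$. Our assumption on the series is the following.

**Condition A.** $X_t=\sum_{j\in\mathbb Z}\theta_jZ_{t-j}$, where $\sum\theta_j^2<\infty$ and the $Z_j$ are independent with $EZ_j=0$, $EZ_j^2=1$ and $EZ_j^4\le\kappa$.

For a continuous, real, even, $2\pi$-periodic function $g$, put

$$[g]_r=\sum_s\max(1,|s|)^r\Big|\int_{-\pi}^{\pi}g(\lambda)e^{is\lambda}d\lambda\Big|.$$

For $L\ge1$ let $\mathcal F(r,L)$ be the set of such functions $f$ with $f\ge0$ and $[f]_r\le L$. Condition (1) says that $f\in\mathcal F(r,L)$ for some $L$.

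Heuristically, the standard deviation of a periodogram ordinate is proportional to $f$. Two spectra $f$ and $f+g$ should then be hard to tell apart when $N\int g^2/f^2$ is bounded. Near a zero of $f$ this must be amended, because a record of length $N$ does not resolve details finer than $1/N$. We therefore replace $f$ by the envelope

$$f^*(\lambda)=N^{-r}+\sum_{k=0}^{r-1}N^{-k}|f^{(k)}(\lambda)|.$$

Up to constants, $f^*(\lambda)$ is $N^{-r}$ plus the maximum of $f$ within distance $1/N$ of $\lambda$. The *local rate* is

$$\rho_N(f,w)=\sup\Big\{g(w):\ [g]_r\le1,\ \ N\int_{-\pi}^{\pi}\Big(\frac{g}{f^*}\Big)^2\le1\Big\}. \tag{2}$$

This is a modulus of continuity in the sense of Donoho and Liu (1991), localized at one function as in Cai and Low (2015).

**2.2. The estimator.** The word *polynomial* will always mean a real polynomial of degree less than $r$. We fit such a polynomial to a tapered periodogram, with a bandwidth and weights taken from the data. The use of tapers against leakage is classical; see Dahlhaus (1988). Local polynomial fits to the periodogram are studied by Fan and Kreutzberger (1998) and McElroy and Politis (2022).

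Put $\tau=N^{-r}$ and $\ell=\lceil N/(r+1)\rceil$. Let $a_t$ be the coefficient of $z^t$ in $z(1+z+\cdots+z^{\ell-1})^{r+1}$, rescaled so that $\sum_{t=1}^Na_t^2=1$. Define

$$J(\lambda)=\tau+\frac1{2\pi}\Big|\sum_{t=1}^Na_tX_te^{-it\lambda}\Big|^2.$$

*Step 1: the bandwidth.* The *grid* consists of the numbers $h=2^j/N\le1$, $j=0,1,\ldots$. Let $W_h=[w-h,w+h]$, let $Y_h$ be the average of $J$ over $W_h$, and put $t_h=h^r\sqrt{Nh}$. Take for $\hat h$ the largest grid point with $Y_h\ge t_h$. The point $h=1/N$ always qualifies.

Let $w_0$ be a point of $\{0,\pi\}$ nearest to $w$. Set $I_h=W_h$ if $|w-w_0|>h$, and $I_h=[w_0-2h,w_0+2h]$ otherwise.

*Step 2: the weights.* For an interval $\Delta$, let $\hat P_\Delta$ be the $L^2(\Delta)$ projection of $J$ on the polynomials, and let $\hat M_\Delta=\max_\Delta|\hat P_\Delta|$. Begin by visiting $\Delta=I_{\hat h}$, with $\hat F_\Delta=\hat M_\Delta$.

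A visited interval is *kept* if $\min_\Delta\hat P_\Delta\ge\hat M_\Delta/2$ or if $|\Delta|=1/N$. Otherwise it is bisected and both halves are visited. For each half $\Delta'$, let $\hat F_{\Delta'}$ be the point of $[6^{-r}\hat F_\Delta,\hat F_\Delta]$ nearest to $\hat M_{\Delta'}$. The kept intervals partition $I_{\hat h}$. Let $\hat F$ be the step function equal to $\hat F_\Delta$ on each of them.

*Step 3: the fit.* Let $\hat P$ be the polynomial that minimizes $\int_{I_{\hat h}}(J-P)^2/\hat F^2$.

*Step 4: truncation.* Put $b=1/(60r^2)$, and let $h_c$ be the grid point with $N^b\le Nh_c<2N^b$. Define

$$\tilde f=\min\{\max(\hat P(w),0),\ \tau(N\hat h)^{2r}\},\qquad U=Nh_c\,(Y_{h_c}+h_c^r),\qquad \hat f(w)=\min(\tilde f,U).$$

The estimator is nonnegative, and its only input besides the data is $r$. Step 2 refines the partition near the troughs of the spectrum. The cap $U$ limits the damage done by a rare, very large innovation.

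**2.3. Performance of the estimator.** Our main result is the following.

**Theorem 1** *Assume Condition A and $f\in\mathcal F(r,L)$. Then, for all $N\ge3$ and $w\in[0,\pi]$,*

$$E\big(\hat f(w)-f(w)\big)^2\le C\,\rho_N(f,w)^2,$$

*where $C$ depends only on $r$, $L$ and $\kappa$.*

The bound is sharp in the vicinity of every spectrum. To state this, let $\mathcal U_N(f)$ be the set of members of $\mathcal F(r,L)$ that are everywhere at most $f^*$. This set contains $f$.

**Theorem 2** *Let $f\in\mathcal F(r,L)$, $N\ge3$ and $w\in[0,\pi]$. There are spectra $f_+,f_-\in\mathcal U_N(f)$, both at least $cf^*$, such that for the corresponding Gaussian series every estimator $T$ satisfies*

$$\max_\pm E_\pm\big(T-f_\pm(w)\big)^2\ge c\,\rho_N(f,w)^2.$$

*Here $c>0$ depends only on $r$ and $L$. Conversely, the MSE of $\hat f(w)$ is at most $C(r,L,\kappa)\rho_N(f,w)^2$ for every series that satisfies Condition A and has its spectrum in $\mathcal U_N(f)$.*

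In other words, knowing in advance that the series is Gaussian, and knowing the envelope of its spectrum to within a constant factor, would gain at most a constant factor over $\hat f(w)$.

**2.4. The case of small spectral values.** Put $d=\min(r,2)$ and

$$\Psi_N(y)=(y^2/N)^{r/(2r+1)}+y^{3/4}N^{-1/2}.$$

**Corollary 1** *Let $N^{-d}\le y\le L$.*

*(a) Under the assumptions of Theorem 1, if $f(w)\le y$ then $MSE(\hat f(w))\le C(r,L,\kappa)\Psi_N(y)^2$.*

*(b) The maximal MSE of any estimator, over the Gaussian series with $f\in\mathcal F(r,L)$ and $f(w)\le y$, is at least $c(r,L,w)\Psi_N(y)^2$, where $c(r,L,w)>0$.*

Taking $y=L$ recovers the rate $N^{-2r/(2r+1)}$ of Politis and Romano. The rate is strictly faster whenever $y\to0$. The first term of $\Psi_N$ is the one found by Ray and Schmidt-Hieber, and it dominates if $r\le2$. If $r\ge3$, the second term dominates for $y<N^{-2/(2r-3)}$. In that range the first term is not attainable, because $w$ may lie at the bottom of a narrow trough.

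**2.5. The case of zeros and noninvertible ARMA models.**

**Corollary 2** *Let $f\in\mathcal F(r,L)$.*

*(a) Fix $f$ and $w$. Let $\nu$ be the smallest $k<r$ with $f^{(k)}(w)\ne0$, and put $\nu=r$ if there is none. As $N\to\infty$, the exact order of $\rho_N(f,w)$ is $N^{-r/(2r+1)}$ if $\nu=0$, and $N^{-\nu}$ if $\nu\ge1$.*

*(b) If $r\ge3$ and $f$ has a zero at distance $\delta\le N^{-1/(2r-3)}$ from $w$, then*

$$\rho_N(f,w)\le C(r,L)\big(N^{-2}+\delta N^{-1}+\delta^2N^{-(r-2)/(2r-3)}\big).$$

For example, suppose that an ARMA series satisfies Condition A and that its moving average polynomial has a root of multiplicity $k$ at $e^{iw}$. Then $MSE(\hat f(w))=O(N^{-4k})$ for any choice $r\ge2k$.

Part (b) shows that the value $f(w)$ alone does not determine the rate. With $r=3$, at distance $N^{-1/2}$ from a double zero, it gives an error of order $N^{-4/3}$. Corollary 1 gives only $N^{-5/4}$ there.

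## 3. Comments and conclusions

**3.1. An unknown mean.** At $w=0$ one usually wants the long-run variance of a series whose mean is unknown. Theorem 1 remains true in that case if $X_t$ is replaced by $X_t-\sum a_sX_s/\sum a_s$ in the definition of $J$. This is verified at the end of the Appendix.

**3.2. Conclusions.** For linear processes with four moments, the worst-case rate under (1) can be replaced by a rate that is locally minimax at every spectrum, and one estimator attains it.

The result has limitations. Where $f(w)$ is fixed and positive the exponent is unchanged, as it must be. The integer $r$ has to be supplied, so the estimator does not adapt to smoothness as the empirical rules of Politis (2003) are designed to do. Nonlinear processes are not covered. Finally, only orders of magnitude are obtained; the constants have not been optimized, and no claim is made about performance in small samples.

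## Appendix: Technical proofs

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $r,L,\kappa$, and on $p$ when a $p$th moment is involved. The notation $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$. We abbreviate $\rho=\rho_N(f,w)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, sequence norms are $|\cdot|_2$ and $|\cdot|_\infty$, and the Frobenius norm is $|\cdot|_F$.

Taylor's formula and the equivalence of norms on polynomials give, for any interval $\Delta$ and any $g\in C^r(\Delta)$,

$$\sum_{k<r}|\Delta|^k\max_\Delta|g^{(k)}|\lesssim\frac1{|\Delta|}\int_\Delta|g|+|\Delta|^r\max_\Delta|g^{(r)}|. \tag{3}$$

Note also that $|g^{(k)}|\le[g]_r$ for $k\le r$.

Put $H(x)=\sum a_te^{-itx}$, $K=|H|^2/(2\pi)$ and $u=EJ=\tau+K*f$. The kernel $K$ is an even probability density on $[-\pi,\pi]$. Hence $u$ is even and $[u]_r\lesssim1$.

**Lemma 1** *For all real $\lambda,\mu$,*

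$$f^*(\lambda)\lesssim(1+N|\lambda-\mu|)^rf^*(\mu). \tag{4}$$

*Moreover $u\asymp f^*$, $\ K*(f^2)\lesssim u^2$, $\ |H|*\sqrt f\lesssim\sqrt{u/N}$, and $\max_ta_t^2\lesssim1/N$.*

PROOF. Inequality (4) is Taylor's formula applied to each $f^{(k)}$. The function $|H(x)|$ is proportional to $|\sin(\ell x/2)/\sin(x/2)|^{r+1}$. It follows that

$$|H(x)|\lesssim N^{1/2}(1+N|x|)^{-r-1}\quad(|x|\le\pi),\qquad |H(x)|\gtrsim N^{1/2}\quad(|x|\le1/N).$$

The first bound, with (4) and $|a_t|\le\int|H|$, gives all the upper bounds with $f^*$ in place of $u$. The second bound and (3) give $u\gtrsim f^*$. ∎

For an interval $\Delta$ with $1/N\le|\Delta|\le4$, let $P_\Delta$ be the $L^2(\Delta)$ projection of $u$ on the polynomials, and put

$$n_\Delta=N|\Delta|,\qquad F_\Delta=\max_\Delta u,\qquad e_\Delta=\max_\Delta|\hat P_\Delta-P_\Delta|/F_\Delta.$$

The next lemma is the only place where the distribution of the series enters the proof of Theorem 1. Its moment bound is of the type studied by Giné, Latała and Zinn (2000).

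**Lemma 2** *We have $e_\Delta\le e'_\Delta+e''_\Delta$ for nonnegative random variables with $\|e'_\Delta\|_p\lesssim n_\Delta^{-1/2}$ for every even $p$, and $\|e''_\Delta\|_2\lesssim N^{-1/2}$.*

PROOF. Write $n=n_\Delta$ and $F=F_\Delta$. By expansion in Legendre polynomials, it suffices to split

$$\xi=\frac1{|\Delta|F}\int_\Delta\phi\,(J-u),\qquad|\phi|\le1,$$

into two parts with these moment bounds.

Let $\Theta(x)=\sum\theta_je^{-ijx}$, so that $|\Theta|^2=2\pi f$. Then $\sum_ta_tX_te^{-it\lambda}=\sum_jb_j(\lambda)Z_j$, where

$$b_j(\lambda)=\frac1{2\pi}\int H(\lambda-x)\Theta(x)e^{-ijx}dx.$$

We have $|b(\lambda)|_2^2\le2\pi u(\lambda)$, and Lemma 1 gives $|b(\lambda)|_\infty^2\lesssim u(\lambda)/N$. Now

$$\xi=\sum_jG_{jj}(Z_j^2-1)+\sum_{j\ne k}G_{jk}Z_jZ_k,\qquad G_{jk}=\frac1{2\pi|\Delta|F}\int_\Delta\phi\,\mathrm{Re}(b_j\bar b_k).$$

Put $\beta_j^2=(|\Delta|F)^{-1}\int_\Delta|b_j|^2$. Then

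$$|G_{jk}|\le\beta_j\beta_k,\qquad|\beta|_2\lesssim1,\qquad|\beta|_\infty\lesssim N^{-1/2}. \tag{5}$$

Next let

$$c(\lambda,\mu)=\sum_jb_j(\lambda)\overline{b_j(\mu)}=\int H(\lambda-x)\overline{H(\mu-x)}f(x)\,dx.$$

Parseval's identity gives

$$\int_{-\pi}^\pi|c(\lambda,\mu)|^2d\mu\lesssim\max_ta_t^2\;(K*f^2)(\lambda)\lesssim u(\lambda)^2/N.$$

Therefore

$$|G|_F^2\le(|\Delta|F)^{-2}\iint_{\Delta\times\Delta}|c|^2\lesssim1/n. \tag{6}$$

Set $T=\sqrt{N/n}$, and let $Z_j'$ be $Z_j1\{|Z_j|\le T\}$ minus its mean. Then $E(Z_j-Z_j')^2\le\kappa/T^2$, and $E|Z_j'|^k\le(2T)^{k-2}$ for $k\ge2$. Put $\xi'=\sum_{j\ne k}G_{jk}Z_j'Z_k'$.

The diagonal part of $\xi$ has variance $\lesssim\sum\beta_j^4\lesssim1/N$. The variables $Z_jZ_k-Z_j'Z_k'$, $j<k$, are uncorrelated and have variance $\lesssim T^{-2}$. So (6) gives

$$\|\xi-\xi'\|_2^2\lesssim N^{-1}+(nT^2)^{-1}\lesssim1/N.$$

It remains to bound $E\xi'^p$. By Fatou's lemma we may take the sum defining $\xi'$ to be finite. Expand the power and group the terms by the pattern of equal indices. A contributing pattern is a multigraph with $p$ edges, no loops, and all degrees at least two. Each edge carries a factor $|G_{jk}|$, and a vertex of degree $k$ carries a factor at most $(2T)^{k-2}$.

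At each vertex mark two edge-ends, and assign a factor $2T$ to each of the others. Sum out the vertex indices one at a time, using the Cauchy–Schwarz inequality for the two marked ends and the supremum for the others. By (5) and (6), an edge with two, one or no marked ends then contributes at most

$$|G|_F,\qquad2T|\beta|_2|\beta|_\infty,\qquad4T^2|\beta|_\infty^2,$$

respectively. Each of these is $\lesssim n^{-1/2}$. The number of patterns depends only on $p$, so $E\xi'^p\lesssim n^{-p/2}$. ∎

The following lemma takes the place of a flatness condition. It gives approximation in *relative* error, however deep the troughs of the function may be.

**Lemma 3** *Let $v\in C^r(\Delta)$ be positive on a closed interval $\Delta$, with $|v^{(r)}|\le B$ and $F=\max_\Delta v\ge4B|\Delta|^r$. Then some polynomial $P$ satisfies $|v-P|\le2B|\Delta|^rF^{-1}v$ on $\Delta$.*

PROOF. Let $P$ minimize $\varepsilon=\max_\Delta|1-P/v|$, and suppose $\varepsilon>0$. The functions $\lambda^k/v$, $k<r$, form a Haar system. By the alternation theorem (Cheney (1966, Ch. 3)) there are points $x_0<\cdots<x_r$ at which $v-P$ equals $\pm\varepsilon v$ with alternating signs. The $r$th divided difference of $v$ at these points thus has absolute value $\varepsilon S$, where

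$$S=\sum_j\frac{v(x_j)}{\prod_{k\ne j}|x_j-x_k|}.$$

Hence $\varepsilon S\le B$.

Let $V$ be the interpolant of degree at most $r$ to $v$ at these points. Lagrange's formula gives $|V|\le S|\Delta|^r$. By Rolle's theorem the constant $V^{(r)}$ is a value of $v^{(r)}$, and each derivative of $v-V$ of order less than $r$ has a zero in $\Delta$. So $|v-V|\le2B|\Delta|^r$. It follows that $F\le(S+2B)|\Delta|^r$, whence $S\ge F/(2|\Delta|^r)$. ∎

Fix a grid point $h$, and note that $W_h\subset I_h\subset W_{3h}$. Put

$$\|q\|^2=N\int_{I_h}q^2/u^2.$$

If $I_h=W_h\subset(0,\pi)$, call every polynomial *admissible*. Otherwise call a polynomial admissible if it is even about $w_0$.

**Lemma 4** *For admissible $q$, we have $|q(w)|\lesssim\rho\,(\|q\|+h^{-r}\max_{I_h}|q|)$. In particular, $\rho\gtrsim\tau$.*

PROOF. Take a fixed smooth even function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Rescale it to $I_h$, multiply it by $q$, and extend the product to an even periodic function $g$. Then $g(w)=q(w)$ and $N\int(g/f^*)^2\lesssim\|q\|^2$.

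Integration by parts bounds the $s$th Fourier coefficient of $g$ by $Ch(1+h|s|)^{-r-2}\max_{I_h}|q|$. So $[g]_r\lesssim h^{-r}\max_{I_h}|q|$, and the first claim follows from (2). For the second, take $h=1/N$ and $q=\tau$. ∎

The *cells* of $I_h$ are $I_h$ itself and the intervals obtained from it by repeated bisection, down to length $1/N$. A cell is *flat* if $\min_\Delta u\ge2F_\Delta/3$. Let $\mathcal A_h$ consist of $I_h$ and all cells whose parent is not flat. Put

$$\omega_\Delta(q)=\sqrt{n_\Delta}\,\max_\Delta|q|/F_\Delta.$$

Since $u\le F_\Delta$ on $\Delta$, inequality (3) gives

$$\omega_\Delta(q)\lesssim\|q\|\quad\text{for every cell }\Delta\text{ and every polynomial }q. \tag{7}$$

**Lemma 5** *Suppose that $\max_{I_h}u\asymp t_h$ and that $Nh$ exceeds a sufficiently large constant. Then there is an admissible $P_0$ with $|u-P_0|\le\varepsilon u$ on $I_h$, where $\varepsilon\lesssim(Nh)^{-1/2}$. Furthermore:*

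*(a) $|q(w)|\lesssim\rho\|q\|$ for admissible $q$, and $u(w)\lesssim\rho\sqrt{Nh}$.*

*(b) $|P_0(w)-f(w)|\lesssim\rho$.*

*(c) $\mathcal A_h$ has a bounded number of cells of each length. There are nonrandom $v_\Delta\ge0$ with $\sum_{\Delta\in\mathcal A_h}v_\Delta\lesssim1$ such that $\omega_\Delta(q)\le v_\Delta\|q\|$ for all $\Delta\in\mathcal A_h$ and all polynomials $q$.*

PROOF. Lemma 3 provides $P_0$. If $I_h$ is centred at $w_0$, we average $P_0$ with its reflection. We may assume $\varepsilon\le1/100$. Let $z_j$ be the complex roots of $P_0$.

(a) Inequality (7) for the cell $I_h$ gives $\max_{I_h}|q|\lesssim h^r\|q\|$. Now apply Lemma 4. For the second claim take $q=P_0$.

(b) Since $K$ is even and $\int|x|^kK\lesssim N^{-k}$ for $k\le r$, Taylor's formula gives, for even $j<r$,

$$N^{-j}|u^{(j)}(w)-f^{(j)}(w)|\lesssim\tau+\sum_{j<k<r,\ k\text{ even}}N^{-k}|f^{(k)}(w)|.$$

By downward induction on $j$,

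$$|u(w)-f(w)|\lesssim\tau+\sum_{2\le k<r,\ k\text{ even}}N^{-k}|u^{(k)}(w)|.$$

Apply (3) to $u-P_0$ on a subinterval of $I_h$ of length $1/N$ that contains $w$. With (4) and part (a), this gives

$$N^{-k}|(u-P_0)^{(k)}(w)|\lesssim\varepsilon u(w)+\tau\lesssim\rho\qquad(0\le k<r).$$

It remains to bound $q(w)$ for the admissible polynomial $q=N^{-k}P_0^{(k)}$, where $k\ge2$ is even. By (3) and (4), $|q|\lesssim u$ on $I_h$. Also $|P_0^{(k)}/P_0|\le(\sum_j|\lambda-z_j|^{-1})^k$. Together these give

$$|q|/u\lesssim\sum_j\min\{1,\ (N|\lambda-z_j|)^{-1}\}.$$

Hence $\|q\|\lesssim1$, and (a) completes the proof of (b).

(c) On a cell $\Delta$ that is not flat, $\min P_0<0.7\max P_0$. Since $|P_0'/P_0|\le\sum_j|\lambda-z_j|^{-1}$, some root $z_j$ is within distance $C|\Delta|$ of $\Delta$. Consider the points of $I_h$ nearest to the roots, together with $w$; there are at most $r$ of them. Every cell of $\mathcal A_h$ of length $\delta$ is within distance $C\delta$ of one of these points. This proves the first claim.

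Let $x$ be one of these points, let $\Delta$ be any cell of length $\delta$ within distance $C\delta$ of $x$, and let $q=\alpha\prod(\lambda-\zeta_k)$. Then

$$\max_\Delta|q|\asymp|\alpha|\prod_k\max(\delta,|x-\zeta_k|).$$

The upper bound is clear. For the lower bound, evaluate $q$ at a point of $\Delta$ whose distance from every $\zeta_k$ is at least $\delta/(2r)$.

The same formula applies to $P_0$, and $F_\Delta\asymp\max_\Delta P_0$. Thus $\omega_\Delta(q)\asymp Q_x(\delta)$, where

$$Q_x(\delta)=\text{const}\cdot\sqrt\delta\ \frac{\prod_k\max(\delta,|x-\zeta_k|)}{\prod_j\max(\delta,|x-z_j|)}.$$

The function $Q_x$ consists of at most $2r-1$ pieces. On each piece it is a multiple of a power of $\delta$ with exponent in $\frac12+\mathbb Z$, so the exponent is never zero. The sum of $Q_x$ over the cell lengths is therefore at most a constant times its largest term. That term is $\lesssim\|q\|$, by (7) applied to the cells containing $x$. Hence $\sum_{\mathcal A_h}\omega_\Delta(q)\lesssim\|q\|$.

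Finally, take $v_\Delta=\sum_k\omega_\Delta(q_k)$, where $(q_k)$ is a $\|\cdot\|$-orthonormal basis of the polynomials. ∎

PROOF OF THEOREM 1. For bounded $N$ the claim follows from $\hat f(w)\le\tau N^{2r}$ and $\rho\gtrsim\tau$. So let $N$ be large.

*The bandwidth.* Put $F(h)=\max_{W_h}u$, and let $\bar u_h$ be the average of $u$ over $W_h$. By (3) and Taylor's formula, there is a constant $c_0>0$ such that

$$F(h')\lesssim(h'/h)^{r-1}F(h)+h'^r\quad(h'\ge h),\qquad\bar u_h+h^r\ge2c_0F(h). \tag{8}$$

Call an interval *bad* if $e_\Delta>\min(c_0,1/40)$, and *good* otherwise. Since $|Y_h-\bar u_h|\le e_{W_h}F(h)$, we have

$$c_0F(h)-h^r\le Y_h\le2F(h)\qquad\text{if }W_h\text{ is good}. \tag{9}$$

Let $h_0$ be the largest grid point with $F(h_0)\ge t_{h_0}$, and put $n_0=Nh_0$. By maximality, and because $u\lesssim1$,

$$F(h_0)\asymp t_{h_0},\qquad h_0\lesssim N^{-1/(2r+1)}.$$

Let $A$ be a large power of two. For $h\ge Ah_0$, (8) gives

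$$F(h)/t_h\lesssim(h_0/h)^{3/2}+(Nh)^{-1/2}\lesssim A^{-1/2}.$$

Put $h_1=h_0/A$. If $n_0$ is large, (8) also gives $F(h_1)\gtrsim A^{3/2}t_{h_1}$, with a constant free of $A$. Fix $A$, and then a constant $n_1$, so large that

$$F(h)<t_h/2\quad(h\ge Ah_0),\qquad F(h_1)\ge2t_{h_1}/c_0\quad(\text{if }n_0>n_1). \tag{10}$$

When $n_0>n_1$, call the grid points in $[h_1,Ah_0]$ *regular*. Their number is bounded. By (8) and (10) they satisfy $\max_{I_h}u\asymp t_h$, so Lemma 5 applies to them once $n_1$ is large enough. We record that

$$f(w)\lesssim u(w)\lesssim\rho\sqrt{n_0}. \tag{11}$$

This is Lemma 5(a) if $n_0>n_1$. Otherwise it follows from $u(w)\le F(h_0)\lesssim\tau$.

*Two random variables that control the error.* Consider the nonrandom family formed by the windows $W_h$ for all grid points $h$, and the cells of $\mathcal A_h$ for all regular $h$. It has a bounded number of members of each length. Let $m$ be the largest $n_\Delta$ among its bad members, with $m=1$ if there is none. Then $m$ is a power of two, and Lemma 2 gives

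$$P(m=2^j)\lesssim2^{-jp/2}+1/N\qquad(j\ge1,\ p\text{ even}). \tag{12}$$

Let

$$\Xi=\sum_{h\text{ regular}}\ \sum_{\Delta\in\mathcal A_h}v_\Delta\sqrt{n_\Delta}\,e_\Delta.$$

By Lemma 2, Lemma 5(c) and Minkowski's inequality, $\Xi\le\Xi'+\Xi''$ with

$$\|\Xi'\|_4\lesssim1,\qquad\|\Xi''\|_2^2\lesssim h_0\lesssim N^{-1/(2r+1)}. \tag{13}$$

We claim that, for every realization,

$$|\tilde f-f(w)|\lesssim\rho\,m^{8r+1}(1+\Xi). \tag{14}$$

*Proof of (14) in the easy cases.* Suppose $\hat h\ge Ah_0$. By (9) and (10) the window $W_{\hat h}$ is bad, so $N\hat h\le m$. Moreover $f(w)\lesssim t_{\hat h}\le\tau(N\hat h)^{2r}$. Hence the error is $\lesssim\tau m^{2r}\lesssim\rho m^{2r}$.

Suppose next that $\hat h<Ah_0$, and that $n_0\le n_1$ or $m\ge Nh_1$. Then $\tilde f$ and $f(w)$ are both $\lesssim\tau n_0^{2r}\lesssim\rho m^{2r}$.

*Proof of (14) in the remaining case.* Here $\hat h<Ah_0$, $n_0>n_1$ and $m<Nh_1$. The window $W_{h_1}$ is good, so (9) and (10) give $Y_{h_1}\ge t_{h_1}$. Thus $h=\hat h$ is regular. Let $P_0$ and $\varepsilon$ be as in Lemma 5.

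The projection on polynomials is bounded in the supremum norm, so $|P_\Delta-P_0|\lesssim\varepsilon F_\Delta$ on any cell $\Delta$. If $n_1$ is large, every good cell therefore satisfies

$$\max_\Delta|\hat P_\Delta-u|\le F_\Delta/20.$$

It follows that a visited cell which is good and flat is kept. It also follows that a good cell with $n_\Delta>1$ which is kept has $\min_\Delta u\ge0.4F_\Delta$.

By Chebyshev's extremal inequality, the maximum modulus of a polynomial on an interval is at most $6^{r-1}$ times its maximum modulus on either half. Applied to $P_0$, this gives $F_{\Delta'}\ge6^{-r}F_\Delta$ for each half $\Delta'$ of a cell $\Delta$.

Induction from $I_h$ downwards now establishes two facts.

- Every visited cell with $n_\Delta\ge m$ belongs to $\mathcal A_h$. Indeed, its parent belongs to $\mathcal A_h$, is good, and was bisected, so the parent is not flat.
- Every visited cell with $n_\Delta>m$ satisfies $|\hat F_\Delta/F_\Delta-1|\le1/20$. Indeed, $\hat M_\Delta$ lies in $[0.95F_\Delta,1.05F_\Delta]$, and the interval onto which it is projected in Step 2 meets this range.

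The kept cells with $n_\Delta>m$ and the visited cells with $n_\Delta=m$ form a partition of $I_h$ by members of $\mathcal A_h$. On a cell of the first kind, $\hat F$ is constant and $\hat F\asymp u\asymp F_\Delta$. On a cell of the second kind, Step 2 and (4) give

$$m^{-3r}F_\Delta\lesssim\hat F\lesssim F_\Delta,\qquad m^{-r}F_\Delta\lesssim u\le F_\Delta.$$

Consequently $m^{-3r}u\lesssim\hat F\lesssim m^ru$ on $I_h$.

Put $q=\hat P-P_0$. If $I_h$ is centred at $w_0$, then $J$ and $\hat F$ are even about $w_0$, and so is the unique minimizer $\hat P$. Hence $q$ is admissible. The normal equations give

$$m^{-2r}\|q\|^2\lesssim N\int_{I_h}\frac{q^2}{\hat F^2}=N\int_{I_h}\frac{q(u-P_0)}{\hat F^2}+N\int_{I_h}\frac{q(J-u)}{\hat F^2}.$$

The first term on the right is $\lesssim m^{6r}\varepsilon\sqrt{Nh}\,\|q\|\lesssim m^{6r}\|q\|$. We split the second term over the partition.

On a cell of the first kind, $\int_\Delta q(J-u)=\int_\Delta q(\hat P_\Delta-P_\Delta)$. Its contribution is thus $\lesssim\omega_\Delta(q)\sqrt{n_\Delta}\,e_\Delta$.

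On a cell of the second kind we use $|J-u|\le J+u$, whose average over the cell is at most $(2+e_\Delta)F_\Delta$. Its contribution is thus $\lesssim m^{6r}\omega_\Delta(q)\sqrt m\,(2+e_\Delta)$.

Summing by Lemma 5(c), we obtain $\|q\|\lesssim m^{8r+1}(1+\Xi)$. Parts (a) and (b) of Lemma 5 now give (14) with $\hat P(w)$ in place of $\tilde f$. Finally, $f(w)\lesssim\tau(Nh)^{r+1/2}$ and $Nh$ is large, so $f(w)\in[0,\tau(Nh)^{2r}]$. Truncation to this interval cannot increase the error, and (14) is proved.

*The mean squared error.* On the event $\{m\le N^b\}$ the window $W_{h_c}$ is good. By (9), $U\ge c_0N^bF(h_c)\ge f(w)$ for large $N$. So on this event $|\hat f(w)-f(w)|\le|\tilde f-f(w)|$.

Our choice of $b$ satisfies $b(32r+4)<1$ and $b(16r+2)\le1/(2r+1)$. The first inequality and (12), with $p$ large, give $E[m^{32r+4};\,m\le N^b]\lesssim1$. By (13), (14) and the Cauchy–Schwarz inequality,

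$$E\big[(\hat f(w)-f(w))^2;\,m\le N^b\big]\lesssim\rho^2\big(1+N^{b(16r+2)}\|\Xi''\|_2^2\big)\lesssim\rho^2.$$

By (12), the complementary event has probability $\lesssim(\log N)/N$. On it we use (4) to write

$$|\hat f(w)-f(w)|\le U+f(w)\lesssim N^{b(r+1)}u(w)(1+e_{W_{h_c}}).$$

By Lemma 2, Hölder's inequality and (11), this event contributes at most a constant times

$$\rho^2\,N^{1-1/(2r+1)}\,N^{2b(r+1)}\Big(\frac{\log N}N\Big)^{1-2/p}.$$

Since $2b(r+1)<1/(2r+1)$, this is $\lesssim\rho^2$ for $p$ large enough. ∎

PROOF OF THEOREM 2. If $g$ satisfies the constraints in (2), then (3) and (4) on intervals of length $1/N$ give

$$|g|\lesssim f^*. \tag{15}$$

Choose such a $g$ with $g(w)\ge\rho/2$, and put $f_\pm=c_1(u\pm c_2g)$. Take $c_2$ so small that $c_2|g|\le u/2$. Then take $c_1$ so small that $f_\pm\le f^*$ and $[f_\pm]_r\le L$.

Let $\Gamma(v)$ be the $N\times N$ Toeplitz matrix with entries $\int ve^{i(s-t)\lambda}d\lambda$, and put $D=\Gamma(u)^{-1/2}\Gamma(g)\Gamma(u)^{-1/2}$. The eigenvalues of $c_2D$ lie in $[-1/2,1/2]$. Hence the Kullback–Leibler divergence $KL$ between the two Gaussian laws is $\lesssim|D|_F^2$.

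Let $p_1,\ldots,p_N$ be an orthonormal basis, in $L^2(u\,d\lambda)$, of the span of $e^{it\lambda}$, $1\le t\le N$. Bessel's inequality gives

$$|D|_F^2=\sum_{j,k}\Big|\int g\,p_j\bar p_k\Big|^2\le\int\frac{g^2}{u}\sum_j|p_j|^2. \tag{16}$$

Let $\chi$ be a smooth, compactly supported function equal to one on $[-1,1]$, and put $V(x)=(2\pi)^{-1}\sum_s\chi(s/N)e^{isx}$. This flat-top kernel satisfies $V*p=p$ for every $p$ in the span. By Poisson summation, $|V(x)|\lesssim N(1+N|x|)^{-r-1}$ on $[-\pi,\pi]$. For $p$ of unit norm, the Cauchy–Schwarz inequality and (4) give

$$|p(\lambda)|^2\le\int_{-\pi}^\pi\frac{|V(x)|^2}{u(\lambda-x)}dx\lesssim\frac N{u(\lambda)}.$$

The supremum of the left side over such $p$ is $\sum_j|p_j(\lambda)|^2$. So (16) yields $KL\lesssim N\int g^2/u^2\lesssim1$.

The two error probabilities of any test sum to at least $e^{-KL}/2$ (Tsybakov (2009, Section 2.4)). Since $f_+(w)-f_-(w)\ge c_1c_2\rho$, the lower bound follows.

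For the converse, let $f_1\in\mathcal U_N(f)$. Inequalities (3) and (4) give $f_1^*\lesssim f^*$, and hence $\rho_N(f_1,w)\lesssim\rho$. Now apply Theorem 1. ∎

PROOF OF COROLLARY 1. (a) If $r=1$, then $f(\lambda)\lesssim y+|\lambda-w|$. If $r\ge2$, nonnegativity and the bound on $f''$ give $|f'(w)|\lesssim\sqrt y$, so $f(\lambda)\lesssim y+(\lambda-w)^2$. Since $y^{1/d}\ge1/N$, (3) shows that $f^*\lesssim y$ within distance $y^{1/d}$ of $w$.

Let $g$ be as in (2), and put $\delta=\min\{y^{1/d},(y^2/N)^{1/(2r+1)}\}$. Then (3) on $W_\delta$ gives

$$|g(w)|\lesssim\frac y{\sqrt{N\delta}}+\delta^r\lesssim(y^2/N)^{r/(2r+1)}+y^{1-1/(2d)}N^{-1/2}.$$

For $r\ge2$ the right side is $\Psi_N(y)$. For $r=1$ its second term is at most its first, because $y\ge1/N$. Now apply Theorem 1.

(b) First let $f$ be a small constant multiple of $y$, so that $f^*\asymp y$. Lemma 4, with a grid point $h\asymp(y^2/N)^{1/(2r+1)}$ and $q=h^r$, gives $\rho\gtrsim(y^2/N)^{r/(2r+1)}$. For $r=1$ this is of the order of $\Psi_N(y)$.

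For $r\ge2$, consider also a small multiple $f$ of

$$y+(\cos\lambda-\cos w)^2\quad(0<w<\pi),\qquad y+1-\cos(\lambda-w)\quad(w=0,\pi).$$

Here $\int f^{-2}\le C_wy^{-3/2}$. So the constant function $g=c_wy^{3/4}N^{-1/2}$ satisfies the constraints in (2) if $c_w$ is small.

In both examples $f^*(w)\lesssim y$. Apply Theorem 2, and multiply both $f_+$ and $f_-$ by a constant small enough that $f_\pm(w)\le y$. ∎

PROOF OF COROLLARY 2. (a) Constants may depend on $f$ and $w$ here. If $\nu=0$, the upper bound is in the proof of Corollary 1(a). The lower bound is Lemma 4 with $h\asymp N^{-1/(2r+1)}$ and $q=h^r$.

If $\nu\ge1$, then (15) gives $\rho\lesssim f^*(w)\asymp N^{-\nu}$. For $\nu=r$ the matching lower bound is in Lemma 4. For $1\le\nu<r$ we have $f^*(\lambda)\gtrsim(|\lambda-w|+1/N)^\nu$ near $w$. Let $\chi$ be a fixed smooth, even, periodic function, supported near $\pm w$, with $\chi(w)=1$. Then $g=cN^{-\nu}\chi$ satisfies the constraints in (2) for small $c$.

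(b) Let $w_*$ be the zero, so that $f^*(\lambda)\lesssim(|\lambda-w_*|+1/N)^2$. For $g$ as in (2) and $1/N\le\eta\le1$, inequality (3) gives

$$\eta^k\max_{|\lambda-w_*|\le\eta}|g^{(k)}(\lambda)|\lesssim\frac{\eta^2}{\sqrt{N\eta}}+\eta^r\qquad(k=0,1,2).$$

The choice $\eta=1/N$ gives $|g(w_*)|\lesssim N^{-2}$ and $|g'(w_*)|\lesssim N^{-1}$. The choice $\eta=N^{-1/(2r-3)}$ gives $|g''|\lesssim\eta^{r-2}$ between $w_*$ and $w$. Taylor's formula completes the proof. ∎

PROOF OF THE CLAIM IN SECTION 3.1. Keep the definition $u=\tau+K*f$. The proof of Theorem 1 used only that $J$ is even, that $J\ge\tau$, and Lemma 2. The first two properties persist after centring.

Centring removes the mean and replaces $b(\lambda)$ by $b(\lambda)-\tilde b(\lambda)$, where $\tilde b(\lambda)=b(0)H(\lambda)/H(0)$. By Lemma 1 and the bounds on $H$ in its proof, for $|\lambda|\le\pi$,

$$|\tilde b(\lambda)|_2\lesssim u(\lambda)^{1/2}(1+N|\lambda|)^{-3/2},\qquad|\tilde b(\lambda)|_\infty\lesssim(u(\lambda)/N)^{1/2}.$$

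Thus (5) still holds, and $G$ changes by a matrix of trace norm $O(1/n)$. Hence (6) still holds, and $\xi$ acquires a mean of order at most $1/n$, which may be included in $\xi'$. So Lemma 2 remains valid. ∎
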